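# A 17/8-approximation for the Graphical Traveling Salesman Problem with release dates on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Graphical Traveling Salesman Problem with release dates (GTSP-rd), one uncapacitated vehicle makes several trips from a depot in a weighted undirected graph, and goods cannot leave the depot before they are released. Exact polynomial algorithms are known for paths and stars. On arbitrary graphs, waiting for the last release and then following an $\alpha$-approximate TSP tour approximates the completion time within $1+\alpha$, about $5/2$.

We turn any deterministic $\alpha$-approximation for the metric TSP into a polynomial-time $(1+3\alpha/4+\varepsilon)$-approximation for the completion time, for every fixed $\varepsilon>0$. This gives ratio $17/8$ on all graphs. For the distance objective with a feasible deadline and optimum $\Lambda^*$, we travel at most $15\Lambda^*/8$ and exceed the deadline by at most $9\Lambda^*/8$. The same bounds hold when the release dates apply at the customers. For the completion time, the two models admit the same approximation ratios up to an arbitrarily small loss.

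## 1 Introduction

The Traveling Salesman Problem (TSP) asks for a shortest tour through a set of cities. In its graphical version, the cities are the vertices of a weighted graph that need not be complete, and the tour may repeat vertices and edges. This version is equivalent to the metric TSP.

In same-day delivery, goods reach the depot while the vehicle is already working. The Graphical Traveling Salesman Problem with release dates (GTSP-rd) models this by giving each customer a time before which its goods cannot leave. Early trips use time that would otherwise be idle, but later trips may have to repeat their work. Two objectives are studied: the completion time, GTSP-rd (time), and the distance traveled subject to a deadline, GTSP-rd (distance).

Archetti, Feillet and Speranza [1] solved these problems on stars and paths. Reyes, Erera and Savelsbergh [14] studied the half-line. Clementino and de Freitas [8] formulated the problem on arbitrary graphs, gave faster algorithms for paths, and proposed moving on to richer graphs. General instances have been treated by mathematical programming and local search [2].

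On arbitrary graphs, the only published worst-case guarantee we know is that of the *waiting rule*: stay at the depot until everything is released, then follow an $\alpha$-approximate tour. The last release date and the optimal tour length are both lower bounds on the completion time, so this rule has ratio $1+\alpha$. Christofides' algorithm [7] gives $5/2$.

We prove the following for every connected undirected graph and every fixed $\varepsilon>0$.

- GTSP-rd (time) has a polynomial-time $(1+3\alpha/4+\varepsilon)$-approximation. With the TSP algorithm of [12], the ratio is $17/8$ (Theorem 11).
- If GTSP-rd (distance) is feasible and has optimum $\Lambda^*$, we find in polynomial time a solution of distance at most $(5\alpha/4+\varepsilon)\Lambda^*$ that exceeds the deadline by at most $(3\alpha/4+\varepsilon)\Lambda^*$ (Theorem 12).
- Both results also hold when a release date restricts the visit to a customer rather than the departure from the depot. A $\rho$-approximation for the completion time in either model yields a $(\rho+\varepsilon)$-approximation in the other (Theorem 13).

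Section 2 defines the problems, and Section 3 reviews earlier results and the ideas we borrow. Section 4 gives an algorithm that is effective when the diameter is small. Section 5 reduces the general case to that one, and Section 6 concludes.

## 2 The Graphical TSP with release dates

Let $G=(V,E)$ be a connected undirected graph with nonnegative rational edge lengths. Here $V=\{0\}\cup N$, where $0$ is the *depot* and $N$ is a set of $n\ge1$ *customers*. Customer $v$ has a rational release date $r_v\ge0$.

Since edges may be repeated, we work with the shortest-path distance $d$. A walk is then any sequence of vertices, and skipping a vertex never lengthens it. The vehicle moves at unit speed.

A *solution* is a sequence of *routes*, each a closed walk from the depot with a nonnegative dispatch time. A route cannot be dispatched before the previous one returns. Each customer $v$ is served by one route, which visits $v$ and is dispatched at time $r_v$ or later. We write $C(\mathcal X)$ for the time at which the last route of a solution $\mathcal X$ returns, and $\Lambda(\mathcal X)$ for its total distance.

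**GTSP-rd (time)** minimizes $C$. **GTSP-rd (distance)** minimizes $\Lambda$ subject to $C\le D$, for a given deadline $D$.

In the *on-site variant*, the vehicle starts at the depot at time $0$, may wait anywhere, serves each $v$ by a visit at time $r_v$ or later, and finally returns to the depot. The objectives are the same. Every solution of GTSP-rd is a solution of this variant.

Throughout, $\mathcal A$ is a deterministic polynomial-time $\alpha$-approximation algorithm for the metric TSP, where $\alpha\ge1$ is a rational constant. Karlin, Klein and Oveis Gharan [12] give such an algorithm with $\alpha<3/2$. All algorithms in this paper are deterministic.

## 3 GTSP-rd on arbitrary graphs

Table 1 summarizes the results for the completion time. Its second row translates a batch scheduling result: a leg of the star is a job family, and a customer at distance $x$ from the depot is a job of length $2x$.

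**Table 1.** Results for GTSP-rd (time).

| Graphs | Source | Result |
|---|---|---|
| Stars and paths | [1, 8, 14] | Exact; $O(n^2)$ on paths |
| Subdivided stars, depot at the center | [16] | Strongly NP-hard; approximation scheme |
| Arbitrary | Waiting rule | Ratio $1+\alpha$ |
| Arbitrary | Theorem 11 | Ratio $1+3\alpha/4+\varepsilon$ |

Our algorithm reverses time, so that release dates become due dates. It follows a TSP tour from a suitable starting point. Customers that are reached much too late are attached by a forest to vertices that are reached early enough. For a random starting point, the parts of an optimal solution that the tour reaches much too late are short, and they pay for the forest.

Completing a random partial solution by a forest is an idea used for the ordered TSP in [3, 5]. Here each customer may be attached only to certain roots. We handle this by adapting the iterative simplification algorithm of Dezfuli, Friggstad, Post and Swamy [9]. Their work builds on Edmonds' branching algorithm [10] and on the comparison of trees with paths in [6].

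Starting a tour elsewhere, or cutting it into routes, is cheap only if the diameter is small. To remove this restriction, we recursively guess the edges of an optimal solution in cuts that it crosses only a few times. This strategy is that of Traub, Vygen and Zenklusen [15], with roots in [4]. Our cuts are the moats familiar from [11]. The dynamic program must also keep track of when each part of the solution is traveled.

## 4 Special case: small diameter

This section treats the time-reversed problem. We allow an additive error equal to the diameter, which is negligible when the diameter is small compared with the length of the solution.

**Definition 1.** A *due-date instance* consists of a finite metric space $(W,d)$ of diameter $\Delta$, a point $z\in W$, a number $L\ge0$, and due dates $\tau_v\in[0,L]$ for $v\in W$. It is *feasible* if some closed walk from $z$ of length at most $L$ has the following property: for every $v$, within its first $\tau_v$ units of length it visits $v$ and returns to $z$.

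**Definition 2.** Let $c\ge0$ and $b\ge1$ be rational constants. A *$(c,b)$-routine* is a polynomial-time algorithm that, on every feasible due-date instance, returns a walk from $z$ of length at most $bL+\Delta$ that reaches every $v$ within length $\tau_v+cL+\Delta$.

Following an $\alpha$-approximate tour is an $(\alpha,\alpha)$-routine. We construct a $(3\alpha/4,\,5\alpha/4)$-routine.

### 4.1 Forests with eligible roots

Consider a loopless digraph with nonnegative arc lengths on a disjoint union $A\cup U$, in which no arc enters $A$. The vertices of $A$ are *anchors*. Each anchor $a$ has a label $\theta(a)$, and each $v\in U$ has a number $\tau_v$. The anchor $a$ is *eligible* for $v$ if $\theta(a)\le\tau_v$.

A *cover* is a family of directed walks starting in $A$ such that every $v\in U$ lies on a walk whose start is eligible for $v$. Its length counts arcs with multiplicity.

A set of arcs *serves* $U$ if every $v\in U$ can be reached through it from an eligible anchor. It is an *eligible forest* if, in addition, exactly one of its arcs enters each $v\in U$. Such a forest consists of vertex-disjoint trees rooted at anchors.

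**Lemma 3.** *If a cover exists, one can compute in polynomial time an eligible forest that is no longer than a shortest cover.*

*Proof.* Every serving set contains an eligible forest. To find one, search from the anchors in order of nondecreasing label, never entering a vertex twice. Each vertex is then found from an anchor of least label among those that reach it. We call this *pruning*.

We use induction on $|U|$. If $U$ is empty, return the empty forest. Otherwise perform three steps.

*Step 1.* Delete the arcs leaving $A$. Whenever $a$ is eligible for $v$ and could reach $v$ before the deletion, insert an arc $(a,v)$ whose length is the former distance from $a$ to $v$.

The shortest cover does not get longer. In a walk from $a$, replace the part up to the first vertex for which $a$ is eligible by one new arc. If there is no such vertex, discard the walk.

*Step 2.* For each $v\in U$, let $m(v)$ be the least length of an arc entering $v$, and subtract $m(v)$ from all arcs entering $v$. Every cover gets shorter by at least $\sum_v m(v)$. Every eligible forest gets shorter by exactly this amount.

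*Step 3.* Select an arc of length zero entering each $v\in U$. There are two cases.

*(a) A selected arc $(a,v)$ leaves an anchor.* By Step 1, $a$ is eligible for $v$. Delete $v$. For each pair of arcs $(u,v),(v,w)$ with $u\ne w$, add an arc $(u,w)$ of their total length. Among parallel arcs keep a shortest one.

Skipping $v$ turns a cover into a cover of the smaller instance without lengthening it. Conversely, take a serving set of the smaller instance, expand its new arcs, and add $(a,v)$. The result serves $U$ and is no longer.

*(b) All selected arcs start in $U$.* Then they contain a directed cycle $Z$. Contract $Z$ to one vertex with number $\min_{v\in Z}\tau_v$, delete loops, and keep a shortest arc among parallel ones.

A cover maps to a cover that is no longer, because the walk covering a vertex that attains the minimum covers the new vertex. Conversely, a serving set of the smaller instance, together with the arcs of $Z$, serves $U$ at no extra length.

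In both cases, solve the smaller instance recursively, lift its forest and prune. In the lengths after Step 2, the result is no longer than a shortest cover. By the comparison in Step 2, the same holds in the lengths before Step 2. Finally, expand the arcs of Step 1 into paths and prune again.

There are at most $|U|$ recursive calls. Each multiplies the largest length by at most $2|A\cup U|$ and introduces no new denominators. Hence the running time is polynomial. ∎

### 4.2 Proposed routine with lateness $3\alpha/4$

Fix a feasible due-date instance. The case $|W|=1$ is trivial, so let $|W|\ge2$. Use $\mathcal A$ to compute a tour $H$ of $W$, and orient it. Its length $h$ satisfies $0<h\le\alpha L$.

For a starting vertex $s\in W$, let $t(v)$ be the distance from $s$ to $v$ along $H$, except that $t(z)=0$. Define
$$\theta(v)=t(v)-\frac{\alpha L}{2},\qquad U=\{v\in W:\theta(v)>\tau_v\},\qquad A=W\setminus U .$$
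Note that $z$ is an anchor and is eligible for every vertex. Let $F_s$ be the forest that Lemma 3 returns for the digraph with all arcs $(u,v)$, where $v\in U$ and $u\ne v$, of length $d(u,v)$.

**Lemma 4.** *For some $s\in W$, the forest $F_s$ has length at most $\alpha L/8$.*

*Proof.* List the vertices as $z=v_0,v_1,\dots,v_m$, in the order of their first visits by the walk of Definition 1. Let $u_i$ be the length of the path $v_0,\dots,v_i$. Then $u_i\le\tau_{v_i}$.

Fix $s$, and say that $v_i$ is *behind* if $\theta(v_i)>u_i$. Every vertex of $U$ is behind, and $v_0$ is not. Consider a maximal run $v_p,\dots,v_q$ of vertices that are behind. Its predecessor $v_{p-1}$ is an anchor, and for $p\le i\le q$,
$$\theta(v_{p-1})\le u_{p-1}\le u_i\le\tau_{v_i}.$$
Start a walk at $v_{p-1}$ and visit, in order, the vertices of the run that belong to $U$. These walks, one for each run, form a cover. Lemma 3 and the triangle inequality give
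$$d(F_s)\le\sum_{i:\ v_i\text{ is behind}}(u_i-u_{i-1}).$$

Now view $H$ as a circle of circumference $h$. Choose a point on it uniformly at random, and let $s$ be the first vertex at or after that point. The forward distance from the point to any fixed $v$ is uniform on $[0,h)$ and is at least $t(v)$. Writing $x^+=\max\{x,0\}$, we obtain
$$\Pr[v_i\text{ is behind}]\le\Big(1-\frac{u_i+\alpha L/2}{h}\Big)^+\le\Big(\frac12-\frac{u_i}{\alpha L}\Big)^+.$$
The last expression is nonincreasing in $u_i$. Therefore
$$\mathbb E[d(F_s)]\le\sum_{i=1}^m(u_i-u_{i-1})\Big(\frac12-\frac{u_i}{\alpha L}\Big)^+\le\int_0^{\alpha L/2}\Big(\frac12-\frac{u}{\alpha L}\Big)\,du=\frac{\alpha L}{8}.$$
Some choice of $s$ is at least as good as the average. ∎

**Theorem 5.** *There is a $(3\alpha/4,\,5\alpha/4)$-routine.*

*Proof.* Try all $s$ and keep a shortest forest $F_s$. Walk from $z$ to $s$, and then along $H$ until all vertices have been visited. At the first visit to each anchor, insert a depth-first traversal of its tree.

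By Lemma 4, the insertions have total length at most $\alpha L/4$. The whole walk therefore has length at most $\Delta+5\alpha L/4$.

For $v\in W$, let $a$ be the root of the tree containing $v$, with $a=v$ if $v$ is an anchor. Then $\theta(a)\le\tau_v$. Hence $v$ is reached within length
$$\Delta+t(a)+\frac{\alpha L}{4}\le\tau_v+\frac{3\alpha L}{4}+\Delta .\qquad∎$$

Algorithm 1 summarizes the routine.

> **Algorithm 1.** Routine for a due-date instance.
> 1. Compute a tour $H$ of $W$ with $\mathcal A$.
> 2. For each $s\in W$, compute the labels $\theta$ and the forest $F_s$.
> 3. Choose $s$ minimizing $d(F_s)$.
> 4. Go from $z$ to $s$ and follow $H$, traversing each tree at the first visit to its root.

## 5 General case

Fix any $(c,b)$-routine. We show that its additive error can be removed at an arbitrarily small loss. We first do so for a problem in which reversed time is divided into a constant number $k$ of phases.

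**Definition 6.** A *phase instance* consists of the customers $N$, further distinct points $p_0,\dots,p_k$, an integer-valued metric $d$ on all these points, and *levels* $\lambda:N\to\{1,\dots,k\}$. A *plan* $Q$ consists of walks $Q_1,\dots,Q_k$, where $Q_j$ goes from $p_{j-1}$ to $p_j$ and each customer $v$ lies on some $Q_j$ with $j\le\lambda(v)$. We write $\ell_j(Q)$ for the total length of $Q_1,\dots,Q_j$.

A plan is *simple* if each customer occurs exactly once in it, and the points $p_j$ occur only as ends of walks. A simple plan has $n+k$ edges. Let $d_{\max}$ be the largest distance. In Sections 5.1–5.3, "polynomial" means polynomial in $n$ and $d_{\max}$.

For the analysis, fix a simple plan $Q$ and put $\Lambda=\ell_k(Q)$. Give *color* $j$ to the edges of $Q_j$. For a nonempty set $W\subseteq N$, we use the following notation.

- $B(W)$ is the set of colored edges of $Q$ with exactly one end in $W$. It is nonempty, because the walks end outside $N$.
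- $E(W)$ is the set of edges of $Q$ with both ends in $W$. Its length is $\nu(W)$, of which $\nu_j(W)$ has color $j$.
- $P(W)$ consists of the ends in $W$ of the edges of $B(W)$, together with the lexicographically first pair of points realizing the diameter of $W$.
- $\mu(W)$ is the length of a minimum spanning tree on $P(W)$. It is at least the diameter of $W$.

### 5.1 Splitting the customers into clusters

A *ball* is a set $\{v\in N:d(p,v)<t\}$ with $p\in N$ and $t>0$. There are at most $n^2$ balls. Call $W$ *$q$-tame* if $|B(W)|\le q$ and $W$ is a Boolean combination of at most $q$ balls. The set $N$ is $2k$-tame. A nonempty difference of a $q$-tame set and a $q'$-tame set is $(q+q')$-tame.

A *splitting* starts with the single set $N$ and repeatedly divides a current set into two nonempty parts. Its final sets are called *clusters*.

**Lemma 7.** *For every $\delta>0$ there is a constant $q$, depending only on $k$ and $\delta$, and a splitting in which all sets are $q$-tame and the clusters satisfy $\sum_W\mu(W)\le\delta\Lambda$.*

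*Proof.* We first describe the cuts. Fix $W$ and put $P=P(W)$. For $t>0$, join two points of $P$ if their distance is less than $2t$. If the resulting graph is disconnected, each component $K$ defines a *moat of radius $t$*,
$$S=\{v\in W:d(v,K)<t\}.$$
Moats of equal radius are disjoint, and components only merge as $t$ grows. Hence any two moats are disjoint or nested. Each moat is a proper subset of $W$ and contains a point of $P$. By Kruskal's algorithm, the integral over $t$ of the number of components minus one equals $\mu(W)/2$. Thus
$$\int_0^\infty\#\{\text{moats of radius }t\}\,dt\ \ge\ \frac{\mu(W)}2. \tag{1}$$

An edge *crosses* a moat if exactly one of its ends lies in it. We claim that every edge $uv\in E(W)$ satisfies
$$\int_0^\infty\#\{\text{moats of radius }t\text{ crossed by }uv\}\,dt\ \le\ d(u,v). \tag{2}$$
Put $f=d(u,P)$ and $g=d(v,P)$, and assume $f\le g$. Then $g\le f+d(u,v)$. The edge crosses no moat for $t\le f$, at most one for $f<t\le g$, and at most two for $t>g$. Once $2t>f+g+d(u,v)$, the points of $P$ nearest to $u$ and $v$ are in one component, and the edge crosses none. The integral is therefore at most
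$$(g-f)+2\Big(\frac{f+g+d(u,v)}2-g\Big)=d(u,v).$$

Let $M=\lceil4/\delta\rceil$. Call a moat *narrow* if at most $M$ edges of $E(W)$ cross it. If $W$ is $q$-tame, then $|P|\le q+2$, and every narrow moat is $(2q+M+2)$-tame.

We build the splitting in rounds of three steps.

1. While a current set $W$ has a moat $S$ crossed by no edge of $E(W)$, divide $W$ into $S$ and $W\setminus S$.
2. If the current sets satisfy $\sum_W\mu(W)\le\delta\Lambda$, stop.
3. For each current set $W$, fix its family of narrow moats. Split off the maximal members from $W$, one at a time. Inside each member, do the same with the maximal members properly contained in it, and continue recursively. Omit any division with an empty part.

A division in Step 1 partitions $B(W)$ into two nonempty sets. Starting from a $q$-tame set, these divisions therefore have depth at most $q$. Every set arising in Step 3 is obtained from $W$, or from a narrow moat, by removing at most $|P(W)|$ disjoint narrow moats. So if a round starts with $q$-tame sets, all sets in that round are $q'$-tame, where $q'$ depends only on $q$ and $M$.

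It remains to bound the number of rounds. Consider a set $W$ at the start of Step 3. By (2), the moats that are not narrow contribute at most $\nu(W)/M$ to the integral in (1). By Step 1, every narrow moat is crossed by an edge of $E(W)$. Applying (2) again, the edges of $E(W)$ that cross narrow moats have total length at least
$$\frac{\mu(W)}2-\frac{\nu(W)}M.$$
After Step 3, none of these edges has both ends in one current set. Thus $\sum_W\nu(W)$ decreases by at least $\delta\Lambda/2-\Lambda/M\ge\delta\Lambda/4$. This sum is initially at most $\Lambda$, so Step 3 is performed at most $4/\delta$ times. ∎

### 5.2 Solving one cluster

Let $X$ be a multiset of colored edges, each with at least one end in $W$. Its *boundary* edges have exactly one end in $W$, and its other edges are *inner*. The *pieces* of $X$ are the classes of the equivalence relation generated by "having the same color and a common end in $W$". We call $X$ a *partial plan on $W$* if:

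- (i) every vertex of $W$ has even degree in every color;
- (ii) every $v\in W$ is incident with an edge of color at most $\lambda(v)$;
- (iii) every piece contains a boundary edge.

Put $\gamma=2k(b+c)+6k+1$.

**Lemma 8.** *From $W$ and $B(W)$ alone, one can compute in polynomial time a list of partial plans on $W$ with boundary $B(W)$. One of them has at most one piece of each color and satisfies the following bounds.*

- *For every $j$, its inner edges of colors at most $j$ have length at most $\sum_{i\le j}\nu_i(W)+c\,\nu(W)+\gamma\,\mu(W)$.*
- *All its inner edges together have length at most $b\,\nu(W)+\gamma\,\mu(W)$.*

*Proof.* We omit the argument $W$. Let $J$ be the set of colors in $B$. These are exactly the colors of the walks of $Q$ that meet $W$. Let $T$ be a minimum spanning tree on $P$, and choose $z\in P$.

For $j\in J$, let $O_j\subseteq P$ be the set of vertices of $W$ incident with an odd number of edges of color $j$ in $B$. Since $Q_j$ enters and leaves $W$ equally often, $|O_j|$ is even. Hence $T$ has an edge subset whose odd-degree vertices are exactly $O_j$. Remove one copy of this subset from two copies of $T$, and call the result $Y_j$. It is connected, spans $P$, has length at most $2\mu$, and has odd-degree set $O_j$.

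The edges of color $j$ in $E(W)$ also have odd-degree set $O_j$, and they form paths with ends in $P$. Together with $Y_j$, they give a closed walk from $z$ of length at most $\nu_j+2\mu$. This walk visits all vertices of $W$ that lie on $Q_j$. Define
$$L_j=\sum_{i\in J,\ i\le j}(\nu_i+2\mu),\qquad L=L_k,\qquad \tau_v=L_{\lambda(v)}.$$
Concatenating the closed walks in order of color shows that this due-date instance on $W$ is feasible.

The numbers $\nu_j$ are integers between $0$ and $nd_{\max}$, so we can try all their values. For each choice we run the construction below, and discard the output if it is not a partial plan. Consider the correct choice.

Let $R$ be the walk returned by the routine. It reaches each $v$ within length $\tau_v+cL+\mu$. Assign each vertex occurrence on $R$ to the least $j\in J$ for which it is reached within length $L_j+cL+\mu$. Discard occurrences for which there is no such $j$. This gives consecutive, possibly empty, subwalks $R_j$.

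For each $v\in W$, the walk of $Q$ that visits $v$ has a color in $J$ that is at most $\lambda(v)$. Hence $\tau_v=L_j$ for some $j\in J$ with $j\le\lambda(v)$. So $v$ lies on some $R_i$ with $i\le\lambda(v)$.

For each $j\in J$, close $R_j$, if it is nonempty, by joining both its ends to $z$, omitting loops. Give color $j$ to this closed walk and to $Y_j$. Add the edges of $B$. All degrees in $W$ are now even in every color, and each color of $J$ forms a single piece, which meets $z$ and contains boundary edges. The result is a partial plan.

The closing edges and $Y_j$ cost at most $4\mu$ per color. The inner edges of colors at most $j$ therefore have length at most $L_j+cL+\mu+4k\mu$. All inner edges have length at most $bL+\mu+4k\mu$. Substituting $L_j\le\sum_{i\le j}\nu_i+2k\mu$ gives both bounds. ∎

### 5.3 The dynamic program

The splitting of Lemma 7 depends on the unknown plan $Q$. Since its sets are tame, a dynamic program can examine all candidates for them.

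**Lemma 9.** *For fixed $k$ and $\varepsilon>0$, one can compute in polynomial time a list of plans with the following property. For every simple plan $Q$, of total length $\Lambda$, the list contains a plan $Q'$ with*
$$\ell_j(Q')\le\ell_j(Q)+(c+\varepsilon)\Lambda\quad(1\le j\le k),\qquad \ell_k(Q')\le(b+\varepsilon)\Lambda .$$

*Proof.* Take $q$ from Lemma 7 with $\delta=\varepsilon/\gamma$. Let $\mathcal W$ be the family of nonempty subsets of $N$ that are Boolean combinations of at most $q$ balls. It has at most $2^{2^q}n^{2q}$ members.

We consider only partial plans whose boundary consists of at most $q$ distinct colored edges, and whose inner length is at most $(b+\varepsilon)(n+k)d_{\max}$. The *type* of such a partial plan records its boundary, the partition of its boundary by pieces, and its inner length in each color. There are polynomially many types.

Partial plans on disjoint sets $W_1$ and $W_2$ *agree* if they contain the same colored edges between $W_1$ and $W_2$. Their *union* counts these common edges once. It satisfies (i) and (ii) on $W_1\cup W_2$, and its pieces arise by gluing pieces along the common edges. The two types therefore determine whether the partial plans agree, whether their union satisfies (iii), and the type of the union.

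Algorithm 2 stores one partial plan for each set and each type that it finds.

> **Algorithm 2.** Dynamic program for a phase instance.
>
> For each $W\in\mathcal W$, in order of increasing size:
> 1. For each possible boundary of at most $q$ colored edges, run the algorithm of Lemma 8, skipping the boundary if the construction fails.
> 2. For each partition of $W$ into $W_1,W_2\in\mathcal W$, form the unions of all agreeing pairs stored for $W_1$ and $W_2$.
> 3. Among the partial plans obtained, store one of each type.

The running time is polynomial. To produce the list, take each partial plan stored for $N$ in which every color $j$ has either no boundary edge or exactly two, one at $p_{j-1}$ and one at $p_j$. If color $j$ has no boundary edge, it is absent by (iii), and we let $Q'_j$ be the edge $p_{j-1}p_j$. Otherwise, note that each piece has an even number of boundary edges by (i), and a positive number by (iii). Color $j$ then forms one piece, and we let $Q'_j$ be an Euler walk through it from $p_{j-1}$ to $p_j$. By (ii), $Q'$ is a plan.

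Now fix $Q$ and its splitting from Lemma 7. On each cluster, choose the partial plan promised by Lemma 8. For a set $W$ of the splitting, let $X_W$ be the union of these choices over the clusters contained in $W$. It has boundary $B(W)$ and satisfies (i) and (ii).

To check (iii), note that every piece of color $j$ contains an edge of $Q_j$ on the boundary of a cluster. Follow $Q_j$ forward from that edge. Whenever it enters a cluster of $W$, the edge on which it next leaves belongs to the same piece, because the cluster has only one piece of color $j$. Since $Q_j$ ends outside $W$, we reach an edge of $B(W)$.

Apart from edges inside clusters, $X_N$ has the same edges as $Q$, except for walks of $Q$ that visit no customer. The conversion to a plan restores those walks. We sum the bounds of Lemma 8 over the clusters, using
$$\sum_W\nu(W)\le\Lambda,\qquad \gamma\sum_W\mu(W)\le\varepsilon\Lambda,\qquad b\ge1 .$$
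This shows that the plan obtained from $X_N$ satisfies the claimed bounds. Since $\Lambda\le(n+k)d_{\max}$, it also shows that every $X_W$ respects our limit on inner length.

By induction from the clusters upward, the algorithm stores a partial plan of the same type as $X_W$ for every set $W$ of the splitting. The one stored for $N$ gives a plan with the same lengths as the plan obtained from $X_N$. ∎

### 5.4 Solution with ratio 17/8 for GTSP-rd (time)

We now return to release dates. Running times are again measured in the binary size of the input.

**Theorem 10.** *Suppose that a $(c,b)$-routine exists, and fix $\varepsilon>0$. For GTSP-rd, and also for its on-site variant, one can compute in polynomial time a list of solutions with the following property. For every solution $\mathcal X$, the list contains a solution $\mathcal X'$ with*
$$C(\mathcal X')\le C(\mathcal X)+(c+\varepsilon)\Lambda(\mathcal X),\qquad \Lambda(\mathcal X')\le(b+\varepsilon)\Lambda(\mathcal X).$$

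*Proof.* Let $\Delta$ be the diameter of $V$. If $\Delta=0$, the waiting rule is optimal for both objectives. Otherwise fix $\mathcal X$ and write $C=C(\mathcal X)$ and $\Lambda=\Lambda(\mathcal X)$, so that $C\ge\Lambda\ge\Delta>0$. Let $k$ be a large constant.

*Phases.* Let $\sigma_v$ be the distance that $\mathcal X$ still has to travel when the route serving $v$ is dispatched. In the on-site variant, measure it when $v$ is served. In both cases $r_v\le C-\sigma_v$. Put $v$ in phase $\max\{1,\lceil k\sigma_v/\Lambda\rceil\}$, and define
$$T_j=C-\frac{(j-1)\Lambda}{k}\ge0,\qquad \lambda(v)=\max\{j\le k:r_v\le T_j\}.$$
The phase of $v$ is at most $\lambda(v)$.

Let $Q_j$ visit the customers of phase $j$ in reverse order of service. For GTSP-rd, all the points $p_j$ are copies of the depot. For the on-site variant, $p_0$ and $p_k$ are copies of the depot. For $0<j<k$, the point $p_j$ is then a copy of the last customer of phases $1,\dots,j$ in this reverse order, or of the depot if these phases are empty. In both cases $Q$ is a simple plan, and the triangle inequality gives $\ell_j(Q)\le j\Lambda/k$.

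The level $\lambda(v)$ is a nonincreasing function of $r_v$. There are therefore at most $(n+1)^{2k}$ choices for the levels and the points $p_j$. We try them all.

*Rounding.* Put $\eta=\Delta/(k(n+k))$, and give distinct points $u,v$ the distance
$$d'(u,v)=1+\lfloor d(u,v)/\eta\rfloor .$$
This is a metric with integer values at most $1+k(n+k)$, and $d\le\eta d'\le d+\eta$. Measured by $\eta d'$, the $n+k$ edges of $Q$ gain at most $\Delta/k\le\Lambda/k$ in total.

Apply Lemma 9 to $d'$ with error $1/k$. For the correct choice of levels and points, it returns a plan $Q'$ whose original lengths satisfy
$$\ell_j(Q')\le\frac{(j-1)\Lambda}{k}+c'\Lambda,\qquad \ell_k(Q')\le b'\Lambda, \tag{3}$$
where
$$c'=\frac2k+\Big(c+\frac1k\Big)\Big(1+\frac1k\Big),\qquad b'=\Big(b+\frac1k\Big)\Big(1+\frac1k\Big).$$
Choose $k$ so that $c'\le c+\varepsilon$ and $b'\le b+\varepsilon$.

*Scheduling.* Convert every plan $Q'$ found into a solution. Traverse $Q'_k,\dots,Q'_1$, each backward, and serve every customer at its last visit. For GTSP-rd, each of these walks is one route. Wait only when a release date requires it.

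For a plan satisfying (3), consider instead the timing that ends at $C+c'\Lambda$ and does all its waiting at the start. It begins the traversal of $Q'_j$ at time
$$C+c'\Lambda-\ell_j(Q')\ \ge\ T_j\ \ge\ 0.$$
A customer $v$ served on this walk has $j\le\lambda(v)$, so $r_v\le T_j$. This timing is therefore feasible, and the timing that waits only when required ends no later. ∎

**Theorem 11.** *For every fixed $\varepsilon>0$, GTSP-rd (time) and its on-site variant have polynomial-time approximation algorithms of ratio $1+3\alpha/4+\varepsilon$. In particular, both have deterministic polynomial-time $17/8$-approximation algorithms.*

*Proof.* Apply Theorem 10 with the routine of Theorem 5, and return a listed solution of least completion time. An optimal solution $\mathcal X$ satisfies $\Lambda(\mathcal X)\le C(\mathcal X)$, which gives the first ratio. For the second, take $\alpha<3/2$ from [12] and $\varepsilon=\frac34(\frac32-\alpha)$. ∎

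The on-site result also covers vehicle scheduling with release and handling times, as defined in [13], on arbitrary undirected graphs. To model a handling time $h_v$, attach to $v$ a leaf at distance $h_v/2$ with release date $r_v+h_v/2$, and then set the release date of $v$ to $0$. Serving the leaf corresponds to the midpoint of the handling interval.

### 5.5 Solution for GTSP-rd (distance)

Deciding whether the deadline can be met is NP-hard even when all release dates are zero. Unless P = NP, a polynomial-time algorithm must therefore be allowed to exceed it.

**Theorem 12.** *Fix $\varepsilon>0$. Given a feasible instance of GTSP-rd (distance), or of its on-site variant, with deadline $D$ and optimum $\Lambda^*$, one can compute in polynomial time a solution with*
$$C\le D+\Big(\frac{3\alpha}4+\varepsilon\Big)\Lambda^*,\qquad \Lambda\le\Big(\frac{5\alpha}4+\varepsilon\Big)\Lambda^* .$$
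*In particular, one can achieve $C\le D+\frac98\Lambda^*$ and $\Lambda\le\frac{15}8\Lambda^*$.*

*Proof.* From the list given by Theorems 5 and 10, return a solution $\mathcal X'$ minimizing
$$\max\Big\{\frac{C(\mathcal X')-D}{3\alpha/4+\varepsilon},\ \frac{\Lambda(\mathcal X')}{5\alpha/4+\varepsilon}\Big\}.$$
Applying Theorem 10 to an optimal solution shows that this minimum is at most $\Lambda^*$. The last statement follows by choosing $\alpha$ and $\varepsilon$ as in Theorem 11. ∎

### 5.6 Release dates at the depot and at the customers

**Theorem 13.** *Let $\rho\ge1$ be a rational constant, and fix $\varepsilon>0$. If either GTSP-rd (time) or its on-site variant has a polynomial-time $\rho$-approximation on all graphs, then both have polynomial-time $(\rho+\varepsilon)$-approximations on all graphs.*

*Proof.* By Theorem 10, it suffices to construct a $(\rho-1,\rho)$-routine. Given a feasible due-date instance with $|W|\ge2$, take the complete graph on $W$ with depot $z$ and release dates $r_v=L-\tau_v$.

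Traverse the walk of Definition 1 backward, ending at time $L$. Each customer $v$ is then visited on a route that leaves $z$ at time $L-\tau_v$ or later. So the optimal completion time is at most $L$ in both models.

The given algorithm therefore finds a solution that ends by time $\rho L$ and visits each customer $v$ at time $L-\tau_v$ or later. Its reversed walk starts at $z$, has length at most $\rho L$, and reaches $v$ within length $\tau_v+(\rho-1)L$. ∎

## 6 Concluding remarks

We have shown that GTSP-rd (time) can be approximated within $17/8$ on every connected undirected graph, and that further progress on the metric TSP carries over through the bound $1+3\alpha/4+\varepsilon$. The same algorithm gives a bicriteria guarantee for GTSP-rd (distance). The approximation threshold for the completion time does not depend on whether the release dates apply at the depot or at the customers.

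The dynamic program has a very large exponent, so the general algorithm is of theoretical interest. Algorithm 1, in contrast, needs only one TSP tour and one forest computation per vertex.

We do not claim that $17/8$ is best possible, and we prove no lower bound beyond the one inherited from the TSP. By Theorem 10, any routine with $c<1$ would give a ratio below $2$. Whether such a routine exists without an improvement for the TSP itself remains open.
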